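\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}

\title{Rate-Optimal Crossover Designs for Sharp Generalization Bounds\\ under Moderator Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an unmeasured moderator may shift by a likelihood ratio of up to $\Lambda>1$ between a trial and a target population, the sharp bounds from a parallel-arm trial are wide even if everyone has the same treatment effect. We determine how well trials that randomize each participant repeatedly can recover the narrower bounds that reflect effect heterogeneity alone. We assume bounded outcomes, individual effects that are stable over time, known bounded covariate weights, and a conditional effect quantile in a known finite-dimensional space. The last condition is automatic with finitely many strata and is not needed for coverage. With at most $n$ participants, $T$ periods per participant and $B\le nT$ periods in total, the minimax error over all adaptive designs and all estimators has order
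\[
\frac1{\sqrt n}+\frac1T+\frac1{\sqrt{T\log(2B/T)}}+\sqrt{\frac{\log B}{B}}.
\]
If follow-up lengths must be prespecified, the last term grows by a factor of exactly $\sqrt{\log\log B}$. The best design with equal follow-up attains only $(B\log B)^{-1/4}$. For $T\ge2$, we also show that the optimal length of a uniformly valid confidence interval at a constant effect has order $1/n+(BT)^{-1/4}$. As a consequence of the first result, we obtain the exact order of the sample complexity of nested simulation for expected shortfall with bounded outputs.
\end{abstract}

\section{Introduction}

A randomized trial reveals the average effect of a treatment among the people who enrolled. Decisions usually concern a different population. Reweighting corrects for measured differences between the two groups, but it leaves a bias when they also differ in unmeasured characteristics that modify the effect \citep{degtiar}.

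\citet{asiaee} quantify this bias by letting the conditional outcome density in each arm change by a factor between $\Lambda^{-1}$ and $\Lambda$, and they derive the sharp interval for the target effect. They motivate the model with a structural equation $Y(a)=m_a(X,U,\varepsilon)$, in which only the distribution of the moderator $U$ differs across populations given the covariates $X$. They also stress that enrolling more participants does not shrink the interval.

The width of that interval is governed by the spread of the outcomes, including the noise $\varepsilon$. Suppose that every person responds with probability $0.6$ under treatment and $0.4$ under control. The effect is $0.2$ in every population, yet the interval reaches zero at $\Lambda=1.25$. No other analysis of the same data can do better. A trial that sees each person once cannot distinguish this population from one in which $60\%$ always benefit and $40\%$ are always harmed.

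We therefore ask what trial one should run. In crossover, N-of-1 and micro-randomized trials, each participant is randomized several times, which separates the persistent moderator from the noise. With unlimited follow-up one would learn the distribution of individual effects and could apply the sensitivity model to it directly. We call the result the \emph{latent interval}. In the example it is the single point $0.2$ for every $\Lambda$. We determine how accurately this interval can be learned with given resources. Our contributions, under the assumptions listed in the abstract, are the following.

\begin{itemize}
\item \textbf{The optimal accuracy for every budget.} Theorem~\ref{thm:main} gives the minimax error up to constants, jointly in the number of participants, the maximal follow-up and the total number $B$ of periods. The lower bound covers all sequential rules for enrollment, assignment and stopping. The rate $B^{-1/2}$ is unattainable. The best rate is $\sqrt{\log B/B}$ with adaptive follow-up and $\sqrt{\log B\,\log\log B/B}$ with prespecified follow-up. Equal follow-up, the usual crossover format, is worse by a power of $B$.

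\item \textbf{Designs and finite-sample intervals that attain it.} The designs follow most participants briefly and a few for a long time. They need no model for the noise and no density for the individual effects. They allow serial dependence, trends, and any carryover that leaves the treatment contrast unchanged.

\item \textbf{The cost of certifying robustness.} When the effect is in fact constant, a uniformly valid interval can be much shorter than in the worst case. Theorem~\ref{thm:const} gives its optimal length. Two periods per participant already give $n^{-1/4}$.
\end{itemize}

\section{Related work}

\paragraph{Sensitivity analysis for generalization.}
The bounded density ratio for an unmeasured moderator is the model of \citet{nie}, and \citet{asiaee} bound the outcome shift that it induces. Other sensitivity analyses for external validity include \citet{huang}, \citet{asiaeeovb} and \citet{boyarsky}. These papers take the trial design as given. The connection between likelihood-ratio bounds, quantiles and conditional value at risk comes from \citet{ru}, \citet{dornguo} and \citet{dgk}. \citet{kallus} bounds the conditional value at risk of individual effects from parallel-arm data. Lemma~\ref{lem:dual} and Proposition~\ref{prop:parallel} are versions of these known facts.

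\paragraph{Repeated randomization.}
It is well understood that replication within participants is needed to separate individual response from noise \citep{senn,zucker}. Trials with hundreds of randomizations per participant are used in mobile health \citep{klasnja}. \citet{liuzhang} study sensitivity to carryover in within-subject experiments.

\paragraph{Nested simulation.}
Our estimand is a risk measure of a conditional mean, the object of nested simulation \citep{gordy,broadie}. Geometrically growing follow-up with geometrically shrinking groups is the multilevel Monte Carlo method \citep{giles}. At a fixed threshold, it attains accuracy $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples. This improves to $O(\epsilon^{-2})$ when the conditional mean has little mass near the threshold \citep{bujok,gilesgoda,gileshaji}. That condition excludes constant effects and a block of non-responders at the threshold, which are cases we need to cover. Without it, we know of no upper bound better than $\epsilon^{-2}\log^2(1/\epsilon)$ and no lower bound better than $\epsilon^{-2}$. Corollary~\ref{cor:nested} improves both and closes the gap.

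\paragraph{Populations of parameters.}
For binomial data with equal follow-up, the rates $1/T$ and $(T\log n)^{-1/2}$ appear in \citet{tian} and \citet{vinayak}. Our second and third terms extend these rates to budgeted and adaptive designs, using the approximation and moment-matching ideas of \citet{lns} and \citet{cailow}. \citet{leevaliant} bound the information in adaptively flipped coins one coin at a time, as we do, for mixtures with a known gap. \citet{wang} compare uniform and adaptive sampling of Gaussian arms under regularity conditions on the population. The iterated logarithm in our result is reminiscent of \citet{farrell}. Theorem~\ref{thm:const} is closest to the homogeneity tests of \citet{levi}, where follow-up is unlimited, and \citet{kania}, where it is equal and the data are binomial.

\section{Problem Formulation and Notation}

Superscripts $r$ and $o$ denote the trial and target populations. Participants are independent draws from $P^r$. Each has observed covariates $X$ and an unobserved moderator $U$. In period $j=1,2,\dots$, the participant receives $A_j\in\{-1,+1\}$ and has outcome $Y_j\in[-\frac12,\frac12]$. The law of $Y_j$ may depend on $X$, $U$, $A_j$ and the participant's own history $H_{j-1}$. We call this family of laws the \emph{response kernel}. A \emph{population} is a law for $(X,U)$ together with a response kernel satisfying the following assumption.

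\begin{assumption}[Stable individual effects]\label{ass:stable}
There is a function $\delta=\delta(X,U)$ such that, for every period and every history, the mean of $Y_j$ under $A_j=+1$ exceeds its mean under $A_j=-1$ by $\delta$.
\end{assumption}

This holds if $Y_j(a)=m_a(X,U,\varepsilon_j)$ with i.i.d.\ noise independent of $(X,U)$, and it is considerably weaker. When treatments are assigned by fair coins, the \emph{contrasts} $D_j=2A_jY_j$ satisfy
\begin{equation}\label{eq:mart}
|D_j|\le1,\qquad \E[D_j\mid X,U,H_{j-1}]=\delta .
\end{equation}
Our upper bounds use no other property of the outcomes.

The covariate laws of the two populations are fixed, with known density ratio $w=dP^o_X/dP^r_X\le\bar w$. The estimand is $\tau^o=\E^o\delta$.

\begin{definition}[Designs]
An \emph{$(n,T,B)$-design} enrolls at most $n$ participants, observes each for at most $T$ periods, and observes at most $B$ periods in total. In an \emph{adaptive} design, each choice of whom to observe next and which treatment to give may depend on all earlier data and on external randomness. In a \emph{prespecified} design, the number of periods for each enrollment slot is fixed before the trial.
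\end{definition}

We assume $\max(n,T)\le B\le nT$, since otherwise one of the limits can be lowered without changing the class of designs. We also assume $B\ge16$. A parallel-arm trial has $T=1$. A trial with equal follow-up has $B=nT$.

\section{Moderator-Shift Sensitivity Model}

\subsection{The sensitivity model}

\begin{definition}[Moderator shift]\label{def:shift}
Fix $\Lambda>1$. The target has the same response kernel as the trial, and the density $r(x,u)$ of $P^o(U\mid X=x)$ with respect to $P^r(U\mid X=x)$ lies in $[\Lambda^{-1},\Lambda]$. For a given trial population, the \emph{latent interval} $[\theta^-,\theta^+]$ is the set of values of $\tau^o=\E^r[w(X)r(X,U)\delta]$ over all such $r$.
\end{definition}

A sensitivity analysis that is valid under this model must allow every point of the latent interval, even with complete knowledge of the trial population.

\subsection{Sharp identification bounds}

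For a threshold function $q(x)$, define
\begin{equation}\label{eq:G}
G(q)=\E^r\Big[w(X)\Big\{(1-\Lambda^{-1})q(X)+\Lambda^{-1}\delta+(\Lambda-\Lambda^{-1})(\delta-q(X))_+\Big\}\Big].
\end{equation}

\begin{lemma}[Threshold representation]\label{lem:dual}
For every bounded measurable $q$ we have $\theta^+\le G(q)$. Equality holds if $q(X)$ is a conditional $\Lambda/(1+\Lambda)$-quantile of $\delta$ given $X$ under $P^r$.
\end{lemma}

Negating the outcomes gives the analogous statement for $\theta^-$, so we focus on $\theta^+$.

\begin{proposition}[Limit of parallel-arm trials]\label{prop:parallel}
Fix the laws of $Y_1$ given $(A_1,X)$ in the trial. The union of the latent intervals over all populations with these laws is the outcome-shift interval of \citet{asiaee}.\footnote{We mean their population interval, in which the likelihood ratio is normalized for each $x$. Their sample program has one pooled normalization per arm and in general targets a wider interval; compare \citet{dornguo}.} A single population attains the whole union.
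\end{proposition}

Both proofs are in Appendix~\ref{app:ident}. Thus the structural model alone does not narrow the outcome-shift interval. A different design is needed.

\section{Estimation}

\subsection{Optimal accuracy}

Fix a known $d$-dimensional linear space of bounded functions of $x$, and let $\Q$ consist of its members with $\sup_x|q(x)|\le1$. Let $\mathcal P$ be the class of populations for which some $q\in\Q$ is a conditional $\Lambda/(1+\Lambda)$-quantile of $\delta$. If $X$ takes $d$ values, we can use all functions of $x$, and $\mathcal P$ contains every population.

Fix $\alpha\in(0,\frac14]$. Let $\mathcal R_{\rm ad}(n,T,B)$ be the infimum of those $\epsilon$ for which some adaptive $(n,T,B)$-design and some estimator satisfy $\P(|\hat\theta^+-\theta^+|>\epsilon)\le\alpha$ throughout $\mathcal P$. Define $\mathcal R_{\rm pre}$ in the same way for prespecified designs. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $(\Lambda,\alpha,d,\bar w)$.

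\begin{theorem}[Optimal accuracy]\label{thm:main}
Under Assumption~\ref{ass:stable}, for all $\max(n,T,16)\le B\le nT$,
\begin{align*}
\mathcal R_{\rm ad}(n,T,B)&\asymp\rho_{\rm ad}:=\frac1{\sqrt n}+\frac1T+\frac1{\sqrt{T\log(2B/T)}}+\sqrt{\frac{\log B}{B}},\\
\mathcal R_{\rm pre}(n,T,B)&\asymp\rho_{\rm pre}:=\frac1{\sqrt n}+\frac1T+\frac1{\sqrt{T\log(2B/T)}}+\sqrt{\frac{\log B\,\log\log B}{B}}.
\end{align*}
Write $\rho$ for the rate of the class in question. The upper bounds are attained with fair-coin assignment, at most $n/2$ participants and at most $B/2$ periods. For every population, whether or not it is in $\mathcal P$, the attaining estimator satisfies $|\hat\theta^+-\min_{\Q}G|\le C\rho$ with probability at least $1-\alpha$. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{theorem}

Use the other half of the resources for $\theta^-$. By Lemma~\ref{lem:dual}, the interval $[\hat\theta^--C\rho,\ \hat\theta^++C\rho]$ then contains the whole latent interval with probability at least $1-2\alpha$, whether or not the quantile model is correct. If $w$ is replaced by an estimate $\hat w\in[0,\bar w]$ from independent data, $G$ changes by at most $2\Lambda\,\E^r|\hat w-w|$, which adds to the error.

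\subsection{A multilevel algorithm}\label{sec:alg}

The difficult part of \eqref{eq:G} is $(\delta-t)_+$ with $t=q(X)$. We estimate it by guessing whether $\delta>t$ and multiplying the guess by a fresh estimate of $\delta-t$. The guesses are made at resolutions $2^{-\ell}$, for $\ell=0,\dots,L$. Put $b=b(L)=\lceil16\log(L+2)\rceil$. At level $\ell$, define
\begin{equation}\label{eq:test}
\begin{gathered}
Z_k=2^{-\ell}\sum_{j\le k4^\ell}(D_j-t),\qquad
\kappa_\ell=\min\{k\ge1:Z_k\le k\text{ or }Z_k\ge b\},\\
s_\ell=\mathbf 1\{Z_{\kappa_\ell}>\kappa_\ell\}.
\end{gathered}
\end{equation}
Every level reads the participant's contrasts from the first period onward. Set $s_{-1}=\kappa_{-1}=0$. To reach accuracy $\epsilon$, do the following for each $\ell$.
\begin{enumerate}
\item Enroll $n_\ell=\lceil\epsilon^{-2}4^{-\ell}\rceil$ new participants.
\item Follow each for $\max(\kappa_\ell4^\ell,\kappa_{\ell-1}4^{\ell-1})$ periods, which determines $s_\ell$ and $s_{\ell-1}$.
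\item Observe $4^\ell$ further periods, with mean contrast $\bar D$, and put $\Delta_\ell=(s_\ell-s_{\ell-1})(\bar D-t)$.
\item Average $w(X)\Delta_\ell$ over the group.
\end{enumerate}
The sum of these averages has mean $\E[w(X)(\delta-t)s_L]$.

The new ingredient is the rule \eqref{eq:test}. If $s_\ell$ simply compared a sample mean with $t$, a participant with $\delta=t$ would switch guesses with constant probability at every level. Variance and cost would then each contain a factor $L$. Rule \eqref{eq:test} returns zero unless the evidence for $\delta>t$ is strong, and it stops early when that evidence fails to appear.

\begin{lemma}[Few switches at low cost]\label{lem:test}
Let $t\in[-1,1]$ and $\xi=\delta-t$. Under \eqref{eq:mart}, conditionally on $(X,U)$:
\begin{enumerate}
\item[(i)] $\sum_{\ell=1}^L(1+4^\ell\xi^2)\,\P(s_\ell\ne s_{\ell-1})\le C$;
\item[(ii)] $|\xi|^a\,\P(s_L\ne\mathbf 1\{\xi>0\})\le C2^{-aL}$ for $a=1,2$;
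\item[(iii)] $\kappa_\ell\le b$ and $\sum_{\ell=0}^L\E\kappa_\ell\le C(L+1)$.
\end{enumerate}
The proof is in Appendix~\ref{app:test}.
\end{lemma}

A prespecified design observes $(b+1)4^\ell$ periods for each participant at level $\ell$ and applies the same rule afterward. The factor $b$ is the source of $\log\log B$. If the limit $T$ prevents us from reaching resolution $\epsilon$, one further group supplies a Fourier bias correction.

\begin{proposition}[Evaluation at one threshold]\label{prop:eval}
Let $\rho$ be $\rho_{\rm ad}$ or $\rho_{\rm pre}$, and let $\epsilon\ge30\rho$. For every $q\in\Q$ there is an estimator of $G(q)$ with mean squared error at most $C\epsilon^2$ in every population. It uses at most $C(\rho/\epsilon)^2n$ participants, at most $T$ periods for each, and at most $C(\rho/\epsilon)^2B$ periods in expectation. When $\rho=\rho_{\rm pre}$, its follow-up lengths are deterministic and do not depend on $q$. The proof is in Appendix~\ref{app:eval}.
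\end{proposition}

We then minimize the convex function $G$ by a search that loses only a constant factor.

\subsection{Certifying a constant effect}

Let $\mathcal L(n,T,B)$ be the infimum of those $\epsilon$ for which some $(n,T,B)$-design and some interval have two properties. First, in every population, the interval contains $[\theta^-,\theta^+]$ with probability at least $1-\alpha$. Second, whenever $\delta$ is almost surely constant, its length is at most $\epsilon$ with probability at least $1-\alpha$.

\begin{theorem}[Optimal length at a constant effect]\label{thm:const}
Under Assumption~\ref{ass:stable}, if $T\ge2$ and $\max(n,T,16)\le B\le nT$, then
\[
\mathcal L(n,T,B)\asymp\frac1n+\frac1{(BT)^{1/4}},
\]
both for adaptive and for prespecified designs. The proof is in Appendix~\ref{app:const}.
\end{theorem}

\section{Implications for Design}

\subsection{Comparison of trial formats}

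Table~\ref{tab:rates} optimizes the two theorems over $n$ and $T$ for a given budget $B$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Design & Minimax error & Length at a constant effect\\
\midrule
Parallel arms & $1$ & $1$\\
Equal follow-up & $(B\log B)^{-1/4}$ & $B^{-2/5}$\\
Prespecified unequal follow-up & $\sqrt{\log B\,\log\log B/B}$ & $B^{-1/2}$\\
Adaptive follow-up & $\sqrt{\log B/B}$ & $B^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Best attainable orders with $B$ periods in total.}
\label{tab:rates}
\end{table}

The first row follows from Theorem~\ref{thm:main} with $T=1$ and from Proposition~\ref{prop:parallel}. In the second row $B=nT$. The first and third terms of $\rho$ then sum to at least $2(B\log2B)^{-1/4}$, and $n\asymp\sqrt{B\log B}$ attains this order. The length $T/B+(BT)^{-1/4}$ is smallest at $T\asymp B^{3/5}$. The last two rows take $n=T=B$.

The theorems also show what short trials can do. For fixed $T\ge2$, the worst-case error stays of order $1/T$ however many people enroll. At a constant effect, the interval nevertheless shrinks at rate $n^{-1/4}$.

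\subsection{Nested simulation}

\begin{corollary}[Complexity of nested expected shortfall]\label{cor:nested}
Suppose that one can draw independent scenarios $U$ and, given $U$, i.i.d.\ outputs $D\in[-1,1]$. Consider estimating the expected shortfall of $\E[D\mid U]$ at a fixed level in $(\frac12,1)$ to within $\epsilon$, with probability $3/4$ for every such model. As $\epsilon\to0$, the necessary and sufficient number of outputs has order
\[
\epsilon^{-2}\log(1/\epsilon)\ \text{ with adaptive allocation},\qquad
\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon)\ \text{ without}.
\]
\end{corollary}

\begin{proof}
Write the level as $\Lambda/(1+\Lambda)$ and omit covariates. By \eqref{eq:G} and the formula of \citet{ru}, $\theta^+=\Lambda^{-1}\E\delta+(1-\Lambda^{-1})\mathrm{ES}(\delta)$. Estimating $\E\delta$ takes $O(\epsilon^{-2})$ outputs, and our upper bounds use only \eqref{eq:mart}. In Steps 4 and 5 of Appendix~\ref{app:lower}, the contrasts are conditionally i.i.d.\ and $\E\delta=0$, so those lower bounds apply.
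\end{proof}

Here, as in the trial, a scenario is accessible only through its outputs.

\section{Conclusion and Future Work}

Under moderator shift, the part of the outcome-shift interval that is due to noise can be removed by design. We have determined the optimal rate at which this can be done, jointly in enrollment, follow-up and total budget. Nearly all of the gain over equal follow-up comes from making follow-up unequal. Adapting it to the data adds only an iterated logarithm.

\paragraph{Discussion and future work.}
The results concern treatments that can be repeated and whose individual effects are stable. They do not cover differences in treatment version or interference, which change the response kernel. The nearly parametric rates require very long follow-up for a few participants, and Theorem~\ref{thm:main} shows that this is unavoidable. We have not optimized the constants, which grow quickly with $d$, and we report no simulations. Exact rates for a band over all $\Lambda$, and for nonparametric thresholds or weights, remain open.

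\appendix
\section{Proofs}

We repeatedly use the Azuma--Hoeffding inequality. By \eqref{eq:mart}, conditionally on $(X,U)$, for $y\ge0$ and either choice of sign,
\begin{equation}\label{eq:azuma}
\P\Big(\max_{k\le m}\pm\sum_{j\le k}(D_j-\delta)\ge y\Big)\le e^{-y^2/(2m)}.
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:dual} and Proposition~\ref{prop:parallel}}\label{app:ident}

\paragraph{Threshold representation.}
Since $\E^r[r\mid X]=1$,
\[
\E^r[r\delta\mid X]=q+\E^r[r(\delta-q)\mid X]\le q+\E^r[\Lambda(\delta-q)_+-\Lambda^{-1}(q-\delta)_+\mid X].
\]
Multiplying by $w$ and integrating gives $\theta^+\le G(q)$. If $q$ is the stated quantile, then
\[
P^r(\delta>q\mid X)\le(1+\Lambda)^{-1}\le P^r(\delta\ge q\mid X).
\]
Take $r=\Lambda$ on $\{\delta>q\}$ and $r=\Lambda^{-1}$ on $\{\delta<q\}$. The last display shows that a value in $[\Lambda^{-1},\Lambda]$ can be chosen on $\{\delta=q\}$ so that $\E^r[r\mid X]=1$. This $r$ gives equality.

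\paragraph{Parallel-arm trials.}
Under Definition~\ref{def:shift}, the outcome density ratio in arm $a$ is $\E^r[r\mid X,A_1=a,Y_1]\in[\Lambda^{-1},\Lambda]$. So every latent interval lies in the outcome-shift interval.

Conversely, let $Q_a(\cdot\mid x)$ be the outcome quantile function in arm $a$. Take $U$ uniform on $(0,1)$ and independent of $X$. In every period let $Y(+1)=Q_{+1}(U\mid X)$ and $Y(-1)=Q_{-1}(1-U\mid X)$. This population has the given outcome laws and satisfies Assumption~\ref{ass:stable}. Let $r=\Lambda$ when $U>\Lambda/(1+\Lambda)$, and $r=\Lambda^{-1}$ otherwise. By the equality case above, applied to $Y(+1)$ and to $-Y(-1)$, this ratio gives both the largest treated mean and the smallest control mean allowed under outcome shift. So the upper endpoint is attained. The ratio $r(1-U)$ attains the lower endpoint, and convex combinations give the remaining points. \qed

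\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

One of the stopping conditions holds at $k=b$, so $\kappa_\ell\le b$. Put $z=z_\ell=2^\ell\xi$. By \eqref{eq:azuma}, $\P(\pm(Z_k-kz)\ge y)\le e^{-y^2/(2k)}$.

\paragraph{Step 1 (the case $z\le1/2$).}
If $s_\ell=1$, then $Z_k\ge b$ for some $k\le b$. For such $k$, the exponent $(b-kz)^2/(2k)$ is at least $b/8$ if $0\le z\le\frac12$, and at least $b/2+|z|$ if $z<0$. Hence
\begin{equation}\label{eq:low}
\P(s_\ell=1)\le2be^{-b/8}e^{-|z|}\le\frac{Ce^{-|z|}}{L+2}.
\end{equation}
Also $\P(\kappa_\ell>k)\le\P(Z_k>k)\le e^{-k/8}$, so $\E\kappa_\ell\le C$.

\paragraph{Step 2 (the case $z\ge2$).}
If $s_\ell=0$, then $Z_k\le k\le kz/2$ for some $k$. Hence
\begin{equation}\label{eq:high}
\P(s_\ell=0)\le\sum_{k\ge1}e^{-kz^2/8}\le Ce^{-z}.
\end{equation}
For $k\ge2b/z$ we have $\P(\kappa_\ell>k)\le\P(Z_k<b)\le e^{-kz^2/8}$. So $\E\kappa_\ell\le C+2b/z$.

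\paragraph{Step 3 (summing over levels).}
Note that $z_{\ell-1}=z_\ell/2$. By \eqref{eq:low}, each level with $z_\ell\le\frac12$ contributes at most $C/(L+2)$ to the sum in (i). By \eqref{eq:high}, a level with $z_\ell\ge4$ contributes at most $C(1+z_\ell^2)e^{-z_\ell/2}$, and these terms have bounded sum because $z_\ell$ doubles. At most three levels remain, and each contributes at most $17$. This proves (i).

Part (ii) is immediate if $|z_L|\le2$, and otherwise follows from \eqref{eq:low} or \eqref{eq:high}. For (iii), at most two levels have $\frac12<z_\ell<2$, and the terms $2b/z_\ell$ from Step 2 sum to at most $2b$. The total is at most $C(L+1)+4b\le C(L+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:eval}}\label{app:eval}

Since $|G|\le2\Lambda\bar w$ on $\Q$, the estimate $0$ suffices if $\epsilon>1$. Assume $\epsilon\le1$. Then $T\ge30$, and $m=\lfloor T/2\rfloor$ satisfies $m\ge T/3$ and $m\ge b(0)=12$. Let $L\ge0$ be the largest integer with
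\[
4^L\le\epsilon^{-2}\quad\text{and}\quad b(L)4^L\le m .
\]
Because $\epsilon^{-2}\le n\le B$, we have $L\le\log B$ and $b\le C\log\log B$.

\paragraph{Step 1 (the multilevel sum).}
Run the algorithm of Section~\ref{sec:alg} with $t=q(X)$. Each participant is observed for at most $(b+1)4^L\le T$ periods. The block defining $\bar D$ begins after a stopping time at which $s_\ell$ and $s_{\ell-1}$ are known. Therefore, conditionally on $(X,U)$,
\[
\E\Delta_\ell=\xi\,\E(s_\ell-s_{\ell-1}),\qquad
\E\Delta_\ell^2\le(\xi^2+4^{-\ell})\,\P(s_\ell\ne s_{\ell-1}).
\]
The joint law of $(X,U,s_\ell)$ is the same in the two groups that use $s_\ell$. The means therefore telescope to $\E[w\xi s_L]$. The groups are independent, so by Lemma~\ref{lem:test}(i) the variance is at most
\[
\bar w^2\epsilon^2\sum_{\ell=0}^L4^\ell\E\Delta_\ell^2\le C\epsilon^2.
\]
We estimate the linear part of \eqref{eq:G} by averaging $w(X)\{(1-\Lambda^{-1})t+\Lambda^{-1}D_1\}$ over the level-zero group. This is unbiased, with variance at most $C\epsilon^2$.

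Since $n_\ell\le2\epsilon^{-2}4^{-\ell}$, we use at most $3\epsilon^{-2}\le3(\rho/\epsilon)^2n$ participants. With early stopping, Lemma~\ref{lem:test}(iii) bounds the expected number of periods by
\[
2\epsilon^{-2}\sum_{\ell=0}^L(\E\kappa_\ell+\E\kappa_{\ell-1}+1)\le C\epsilon^{-2}\log B\le C(\rho_{\rm ad}/\epsilon)^2B.
\]
Without early stopping, the number is at most $2\epsilon^{-2}(L+1)(b+1)\le C(\rho_{\rm pre}/\epsilon)^2B$.

If $4^{L+1}>\epsilon^{-2}$, Lemma~\ref{lem:test}(ii) bounds the bias by $C\epsilon$, and we are done. Otherwise, the maximality of $L$ and $b(L+1)\le2b(L)$ give
\begin{equation}\label{eq:cap}
m\le8b4^L\le8b\epsilon^{-2}.
\end{equation}

\paragraph{Step 2 (a Fourier correction).}
For real $y_1,\dots,y_m$ and $v=\frac12\sum_jy_j^2$,
\begin{equation}\label{eq:prod}
\Big|\prod_j(1+iy_j)-e^{i\sum_jy_j}\Big|\le ve^v .
\end{equation}
This follows by telescoping from $|1+iy|\le e^{y^2/2}$ and $|1+iy-e^{iy}|\le y^2/2$.

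Observe a participant for $2m$ periods, and let $\bar D_1$ and $\bar D_2$ be the mean contrasts in the two halves. With $\Omega=1/\epsilon\le m/2$, define
\begin{gather*}
\Phi(\omega)=e^{i\omega(\bar D_1-t)}\prod_{j=m+1}^{2m}\Big(1+\frac{i\omega(D_j-\bar D_1)}m\Big),\\
F=(\bar D_2-t)_++\frac1\pi\int_0^\Omega\frac{\cos\{\omega(\bar D_2-t)\}-\operatorname{Re}\Phi(\omega)}{\omega^2}\,d\omega .
\end{gather*}
By \eqref{eq:prod}, $|\Phi(\omega)-e^{i\omega(\bar D_2-t)}|\le(2\omega^2/m)e^{2\omega^2/m}$. Thus
\begin{equation}\label{eq:Fsize}
|F-(\bar D_2-t)_+|\le m^{-1/2}e^{3\Omega^2/m}.
\end{equation}

Condition on $(X,U)$. By \eqref{eq:mart}, the product in $\Phi$ has mean $\{1+i\omega(\delta-\bar D_1)/m\}^m$ given the first half. Apply \eqref{eq:prod} with $v=\omega^2(\delta-\bar D_1)^2/(2m)\le m(\delta-\bar D_1)^2/8$, and then \eqref{eq:azuma}. For $\omega\le\Omega$, this gives
\[
|\E\Phi(\omega)-e^{i\omega\xi}|\le\frac{\omega^2}{2m^2}\,\E\big[m(\delta-\bar D_1)^2e^{m(\delta-\bar D_1)^2/8}\big]\le\frac{C\omega^2}{m^2}.
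\]
We have the identity
\[
y_+=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega,
\]
and truncating the integral at $\Omega$ changes the right side by at most $2/(\pi\Omega)$. Use this at $y=\bar D_2-t$ and at $y=\xi$. Since $\E\bar D_2=\delta$, we obtain
\begin{equation}\label{eq:Fbias}
|\E F-\xi_+|\le C/\Omega+C\Omega/m^2\le C\epsilon .
\end{equation}

\paragraph{Step 3 (the last group).}
The guess $s_L$ is determined by the first $m$ periods. Put $\Delta_*=F-s_L(\bar D_2-t)$. By \eqref{eq:Fbias}, adding $\E[w\Delta_*]$ to $\E[w\xi s_L]$ gives $\E[w\xi_+]$ to within $C\epsilon$. Also,
\[
|\Delta_*|\le|F-(\bar D_2-t)_+|+2|\bar D_2-\delta|+|\xi|\,|s_L-\mathbf 1\{\xi>0\}|.
\]
By \eqref{eq:Fsize}, Lemma~\ref{lem:test}(ii) and \eqref{eq:cap}, it follows that $\E\Delta_*^2\le C(e^{6\Omega^2/m}+b)/m$.

Since $\epsilon\ge30\rho$, we have $6\Omega^2/m\le\frac12\log(2B/T)$. Hence
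\[
e^{6\Omega^2/m}\le\sqrt{2B/T}\le\frac{CB}{T\log(2B/T)}\le CB\rho^2 .
\]
Moreover $b\le C\log B\le CB\rho^2$, so $\E\Delta_*^2\le CB\rho^2/T$.

Average $w\Delta_*$ over $n_*=\lceil(\rho/\epsilon)^2B/T\rceil$ new participants and add it to the multilevel sum. Its variance is at most $C\epsilon^2$. By \eqref{eq:cap}, $T\le C(\rho/\epsilon)^2B$, so $n_*\le C(\rho/\epsilon)^2B/T$. Because $B/T\le n$, this group also meets both resource bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}\label{app:upper}

We minimize $G$ by successively shrinking a convex set, a standard strategy in derivative-free optimization \citep[see][]{agarwal}. We give a version that loses no logarithm.

Identify $\Q$ with a convex body in $\mathbb R^d$. Let $G^*=\min_\Q G$ and $\A(R)=\{q\in\Q:G(q)\le G^*+R\}$. By convexity, $\vol\A(\lambda R)\ge\lambda^d\vol\A(R)$ for $\lambda\in(0,1]$. Say that a convex body $\K$ \emph{localizes at level $R$} if
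\[
\A(R)\subseteq\K\subseteq\Q,\qquad\vol\K\le v_d\vol\A(R),\qquad v_d=(2d+4)^d .
\]
The body $\Q$ localizes at level $R_0=2\Lambda\bar w$.

\paragraph{Step 1 (one round).}
Suppose $\K$ localizes at level $R$. Choose a net of at most $C$ points of $\K$ that meets every convex subset of $\K$ with volume at least $8^{-d}v_d^{-1}\vol\K$. Such a net exists by John's theorem. After an affine map, $\K$ lies between concentric balls of radii $1$ and $d$. Each such subset then contains a ball whose radius depends only on $d$, so a grid suffices.

Suppose we have estimates of $G$ on the net, each with error at most $R/16$. Let $\hat G$ be the smallest. The net meets $\A(R/8)$, so
\begin{equation}\label{eq:min}
G^*-R/16\le\hat G\le G^*+3R/16 .
\end{equation}
Let $\mathcal H$ be the convex hull of the net points whose estimate is at most $\hat G+5R/8$. By \eqref{eq:min}, $\mathcal H\subseteq\A(R)$, and $\mathcal H$ contains every net point in $\A':=\A(R/2)$.

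For each $q\in\A'$, the set $\frac23q+\frac13\A'\subseteq\A'$ has volume at least $6^{-d}\vol\A(R)$, so it meets $\mathcal H$. If a linear functional $f$ has range $[f_0,f_1]$ on $\A'$, it follows that
\[
\max_{\mathcal H}f\ge\tfrac23f_1+\tfrac13f_0,\qquad\min_{\mathcal H}f\le\tfrac23f_0+\tfrac13f_1 .
\]
The maximum of $f$ on the Minkowski combination $2\mathcal H-\mathcal H$ is therefore at least $f_1$. As $f$ is arbitrary, $\A'\subseteq2\mathcal H-\mathcal H$. A convex body with centroid at the origin satisfies $-\mathcal H\subseteq d\mathcal H$. Hence
\[
\vol(2\mathcal H-\mathcal H)\le(d+2)^d\vol\mathcal H\le v_d\vol\A'.
\]
So $(2\mathcal H-\mathcal H)\cap\Q$ localizes at level $R/2$.

\paragraph{Step 2 (all rounds).}
We choose a small constant $c_1$ and then a large constant $C_1\ge30/c_1$. If $R_0<C_1\rho$, output $0$. Otherwise let $R_k=2^{-k}R_0$, and let $J$ be the largest integer with $R_J\ge C_1\rho$. In round $k=0,\dots,J$, evaluate each net point on new participants, using Proposition~\ref{prop:eval} with
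\[
\epsilon_k=c_1R_J2^{(J-k)/2}\ge30\rho.
\]
If the localizing set ever degenerates, output $0$. By Chebyshev's inequality, the probability that some error in some round exceeds its tolerance is at most
\[
\sum_kC\epsilon_k^2/R_k^2\le Cc_1^2\le\alpha/2.
\]
The fraction of participants used, and the expected fraction of the budget used, are at most
\[
\sum_kC(\rho/\epsilon_k)^2\le C(c_1C_1)^{-2}\le\alpha/4 .
\]
Stop the trial if it would exceed $B/2$ periods. By Markov's inequality this has probability at most $\alpha/2$. Outside the two failure events, \eqref{eq:min} shows that the last $\hat G$ is within $R_J<2C_1\rho$ of $G^*$. On $\mathcal P$, $G^*=\theta^+$ by Lemma~\ref{lem:dual}.

In the prespecified case, reserve participants for the largest possible number of net points in each round. Their follow-up lengths do not depend on the points, so the whole search can be run after the trial. \qed

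\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{app:lower}

It suffices to bound the error below by each term of $\rho$ separately.

\paragraph{Step 1 (reduction to one participant).}
Let $p=1/\{2(1+\Lambda)\}$. Let $\pi$ be a law on $[-\frac12,\frac12]$ with mass at most $2p\le\frac12$ away from zero. Draw $U=\delta\sim\pi$ independently of $X$. Given $\delta$, let $D_1,D_2,\dots\in\{-1,1\}$ be i.i.d.\ with mean $\delta$, and put $Y_j=A_jD_j/2$. Assumption~\ref{ass:stable} holds, and every choice of treatment reveals the same $D_j$. Zero is a $\Lambda/(1+\Lambda)$-quantile of $\pi$. So this population is in $\mathcal P$, and
\begin{equation}\label{eq:theta}
\theta^+=\frac{\Lambda+\Lambda^{-1}}2\int\xi\,d\pi(\xi)+\frac{\Lambda-\Lambda^{-1}}2\int|\xi|\,d\pi(\xi).
\end{equation}

Write $\E_\xi$ for expectation given $\delta=\xi$, and $\E_\pi$ for the mixture. Thus $\E_0$ refers to fair signs. Put
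\[
S_k=\sum_{j\le k}D_j,\qquad M_\xi(k)=\prod_{j\le k}(1+\xi D_j),\qquad M_\pi=\int M_\xi\,d\pi(\xi).
\]
Then $M_\pi\ge\frac12$, and $\E_0N\le2\E_\pi N$ for every stopping time $N$. For two laws $\pi_0,\pi_1$, define
\[
\chi^2(N)=\E_0\frac{\{M_{\pi_0}(N)-M_{\pi_1}(N)\}^2}{M_{\pi_1}(N)} .
\]
Suppose that
\begin{equation}\label{eq:info}
\chi^2(N)\le\frac{\E_{\pi_0}N}{8B}\quad\text{for every stopping time }N\le T .
\end{equation}
We claim that the two laws of the data then have total variation distance at most $\frac14$ under every $(n,T,B)$-design. For prespecified designs, \eqref{eq:info} is needed only for constant $N$.

To see this, note that the covariates and the decisions of the design contribute the same factors to both likelihoods. The log-likelihood ratio is therefore a sum over participants of $\log\{M_{\pi_0}(N)/M_{\pi_1}(N)\}$, where $N$ is that participant's follow-up. Fix one participant. Condition on all covariates, the external randomness, and the complete sequences of the others. The participant's own sequence keeps its law, and $N$ becomes a stopping time for it. The conditional mean of that term under $\pi_0$ is a Kullback--Leibler divergence, so it is at most $\chi^2(N)$. Follow-up lengths sum to at most $B$. Hence the total divergence is at most $\frac18$, and Pinsker's inequality proves the claim.

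Since $\alpha\le\frac14$, total variation at most $\frac14$ forces the minimax error to be at least half the difference between the two values of \eqref{eq:theta}.

\paragraph{Step 2 (the term $n^{-1/2}$).}
Let $\pi_0$ and $\pi_1$ put mass $p$ and $p(1+c/\sqrt n)$ at $\frac12$, and the rest at zero. Even if all $n$ values of $\delta$ are revealed, the divergence is at most $Cc^2\le\frac18$ for small $c$. The difference in $\theta^+$ has order $n^{-1/2}$.

\paragraph{Step 3 (the terms involving $T$).}
We use a consequence of Bernstein's theorem on polynomial approximation of $|\xi|$ \citep{lns,cailow}. For each $K\ge1$, there are probability laws on $[-1,1]$ whose first $K$ moments agree and whose means of $|\xi|$ differ by at least $c/K$. Let $\nu_0,\nu_1$ be these laws rescaled to $[-h,h]$. Write $\mu_\gamma$ for the uniform law on $\{-\gamma,\gamma\}$, so that $\mu_0$ is the point mass at zero. Put
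\[
\pi_0=(1-p)\mu_0+\tfrac p3(2\nu_0+\nu_1),\qquad
\pi_1=(1-p)\mu_0+\tfrac p3(\nu_0+2\nu_1).
\]
The values of $\theta^+$ differ by at least $ch/K$. With $K=T$ and $h=\frac12$, we have $\chi^2(N)=0$, because $M_\xi(N)$ is a polynomial in $\xi$ of degree at most $T$. This gives the term $1/T$.

Next take $K=\lceil C_2\log(2B/T)\rceil\ge9$, with $C_2$ large. If $K>T$, the third term of $\rho$ is at most $C/T$ and is already covered. Otherwise take $h=\frac1{25}\sqrt{K/T}$ and $a=\sqrt{KT}\ge9$. The difference $ch/K$ has the order of the third term. We verify \eqref{eq:info} by splitting according to $|S_N|$.

Suppose first that $|S_N|\le3a$. We may assume $N\ge1$. Define $R$ by $R^{-2}=\max(S_N^2/K^2,N/K)$. Then $h/R\le3/25$ and $(h/R)^2\le(S_N^2+N)/T$. For complex $z$ with $|z|=R$,
\[
|M_z(N)|\le\exp(R|S_N|+NR^2/2)\le e^{3K/2}.
\]
By Cauchy's estimate, the coefficient of $z^k$ has modulus at most $e^{3K/2}R^{-k}$. Terms of degree at most $K$ cancel in $M_{\pi_0}-M_{\pi_1}$. Therefore
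\[
\{M_{\pi_0}(N)-M_{\pi_1}(N)\}^2\le(h/R)^{2K+2}e^{3K}\le e^{-K}\,\frac{S_N^2+N}T ,
\]
where we used $(3/25)^2e^3<e^{-1}$. As $\E_0S_N^2=\E_0N$, this event contributes at most $8e^{-K}\E_{\pi_0}N/T$ to $\chi^2(N)$.

The ratio $M_{\pi_1}/M_{\pi_0}$ lies in $[\frac12,2]$. So the event $|S_N|>3a$ contributes at most its probability under $\pi_0$. Given $\delta=\xi\in[-h,h]$, this event forces the martingale $S_k-k\xi$ to exceed $2.9a$ in absolute value at time $N$. By Doob's inequality, its absolute value reaches $a$ by time $N$ with probability at most $\E_\xi N/a^2$. At that moment it is at most $a+2$, so the martingale must move by at least $a$ again within $T$ steps. By \eqref{eq:azuma}, this has conditional probability at most $2e^{-K/2}$.

Altogether $\chi^2(N)\le Ce^{-K/2}\E_{\pi_0}N/T$. This gives \eqref{eq:info} when $C_2$ is large.

\paragraph{Step 4 (the term $\sqrt{\log B/B}$).}
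For $0<\gamma\le\frac12$, write
\[
\bar M_\gamma(k)=M_{\mu_\gamma}(k)=(1-\gamma^2)^{k/2}\cosh(S_k\operatorname{artanh}\gamma).
\]
Then $|\log\bar M_\gamma(k)|\le\gamma^2(k+S_k^2)$. For a bounded stopping time $N$, let $V=N+\max_{k\le N}S_k^2$. We first show that
\begin{equation}\label{eq:key}
I_\gamma:=\E_0\frac{\{\bar M_\gamma(N)-1\}^2}{1+\bar M_\gamma(N)}\le C\,\E_0\min(1,\gamma^4V^2).
\end{equation}
Let $\zeta$ be the first $k$ with $\gamma^2(k+S_k^2)\ge1$. For $k\le\zeta$ we have $\gamma^2(k+S_k^2)\le3$. So on $\{N\le\zeta\}$ the integrand is at most $C\min(1,\gamma^4V^2)$. On $\{\zeta<N\}$ it is at most $1+\bar M_\gamma(N)$. By optional stopping,
\[
\E_0[1+\bar M_\gamma(N);\,\zeta<N]=\E_0[1+\bar M_\gamma(\zeta);\,\zeta<N]\le C\,\P_0(\gamma^2V\ge1).
\]
This proves \eqref{eq:key}.

Take $\gamma_\ell=2^{-\ell}$. Summing two geometric series gives $\sum_{\ell\ge1}\min(4^\ell,4^{-\ell}V^2)\le CV$. Doob's inequality gives $\E_0V\le5\E_0N$. Hence
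\begin{equation}\label{eq:scales}
\sum_{\ell\ge1}4^\ell I_{\gamma_\ell}\le C\,\E_0N .
\end{equation}
In words, one stopping rule cannot be efficient at many scales at once.

Let $L=\lfloor\frac14\log_2B\rfloor$. We may assume $L\ge3$, since Step 2 covers bounded $B$. For $0<\eta\le2^{-L}$, put
\[
\pi_0=(1-p)\mu_0+\frac pL\sum_{\ell=1}^L\mu_{\gamma_\ell},\qquad
\pi_1=\pi_0+\frac{p\eta}L\sum_{\ell=1}^L2^\ell(\mu_{\gamma_\ell}-\mu_0).
\]
Both laws have mass at most $2p$ away from zero. Their values of $\theta^+$ differ by $(\Lambda-\Lambda^{-1})p\eta/2$. Moreover,
\begin{equation}\label{eq:pair}
M_{\pi_1}-M_{\pi_0}=\frac{p\eta}L\sum_{\ell=1}^L2^\ell(\bar M_{\gamma_\ell}-1),\qquad
M_{\pi_1}\ge\frac pL\sum_{\ell=1}^L(1+\bar M_{\gamma_\ell}).
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:scales} give
\[
\chi^2(N)\le\frac{p\eta^2}L\sum_{\ell=1}^L4^\ell I_{\gamma_\ell}\le\frac{C\eta^2}L\,\E_{\pi_0}N .
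\]
So \eqref{eq:info} holds with $\eta=c\sqrt{L/B}$. For small $c$, this is at most $B^{-1/4}\le2^{-L}$, as required.

\paragraph{Step 5 (the iterated logarithm).}
Keep the same laws, and let $N\ge1$ be constant. Put $y_\ell=N4^{-\ell}$. Then
\[
\E_0\{\bar M_{\gamma_\ell}(N)-1\}^2=\tfrac12\{(1+\gamma_\ell^2)^N+(1-\gamma_\ell^2)^N\}-1\le\cosh y_\ell-1\le y_\ell^2e^{y_\ell}.
\]
Using either $M_{\pi_1}\ge\frac12$ or $M_{\pi_1}\ge\frac pL(1+\bar M_{\gamma_\ell})$, we obtain
\[
\E_0\frac{\{\bar M_{\gamma_\ell}(N)-1\}^2}{M_{\pi_1}(N)}\le C\min(y_\ell^2e^{y_\ell},L).
\]
By \eqref{eq:pair} and Minkowski's inequality,
\[
\sqrt{\chi^2(N)}\le\frac{C\eta\sqrt N}L\sum_{\ell=1}^L\min\big(\sqrt{y_\ell}\,e^{y_\ell/2},\ \sqrt{L/y_\ell}\big).
\]
The sequence $y_\ell$ is geometric. The terms with $y_\ell\le\frac12\log L$ sum to at most $CL^{1/4}\sqrt{\log L}$, and the others sum to at most $C\sqrt{L/\log L}$. Thus
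\[
\chi^2(N)\le\frac{C\eta^2N}{L\log L}.
\]
For constant $N$, condition \eqref{eq:info} therefore holds with $\eta=c\sqrt{L\log L/B}\le2^{-L}$. This gives the last term of $\rho_{\rm pre}$. \qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

\paragraph{Step 1 (lower bound).}
Use the populations of Appendix~\ref{app:lower} with $\pi_0=\mu_0$, which has a constant effect. Suppose the data under $\pi_1$ are within total variation $\frac14$ of the data under $\pi_0$. Then $\mathcal L$ is at least the length of the latent interval under $\pi_1$. Otherwise, the event that the reported interval is shorter than this length would have probability at least $\frac34$ under $\pi_0$ and at most $\frac14$ under $\pi_1$.

For $\pi_1=(1-p/n)\mu_0+(p/n)\mu_{1/2}$, the total variation is at most $p\le\frac14$, and the length has order $1/n$. For $\pi_1=(1-p)\mu_0+p\mu_\gamma$, the length has order $\gamma$. By \eqref{eq:key} and the Burkholder--Davis--Gundy inequality,
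\[
\chi^2(N)\le I_\gamma\le C\gamma^4\E_0V^2\le C\gamma^4\E_0N^2\le C\gamma^4T\,\E_0N .
\]
So \eqref{eq:info} holds with $\gamma=c(BT)^{-1/4}$.

\paragraph{Step 2 (reduction to a test).}
We construct a prespecified design. If $n<16$, the interval $[-1,1]$ suffices, so assume $n\ge16$. If $T>B/4$, replace $T$ by $\lfloor B/4\rfloor$, which changes the claimed rate by a constant factor. Put
\[
m=\lfloor T/2\rfloor,\qquad n_0=\lfloor B/(4T)\rfloor,\qquad\sigma=m^{-1/2}n_0^{-1/4},\qquad\epsilon=\sigma+1/n .
\]
Then $1\le n_0\le n/4$ and $\sigma\asymp(BT)^{-1/4}$.

Let $\tilde\delta$ be the mean contrast of $n_0$ participants observed for $m$ periods each. Condition on $\tilde\delta$, and write $\xi=\delta-\tilde\delta$ for a new participant. The latent interval lies within $\tilde\delta\pm\Lambda\bar w\,\E|\xi|$. If the effect is constant, then with probability at least $1-\alpha/2$, $\xi$ is a constant with $\xi^2\le2/(\alpha mn_0)$. Call this the null case.

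We give a test that accepts with probability at least $1-\alpha/2$ in the null case, and accepts with probability greater than $\alpha$ only if $\E|\xi|\le C\epsilon$. Report $\tilde\delta\pm C\Lambda\bar w\epsilon$ when it accepts and $[-1,1]$ otherwise. This interval has both required properties. The test accepts when the two checks below both pass. They use $h=C_3\sqrt{\log(2n_0)/m}$, where $C_3\ge8$ is large enough that $|\xi|\le h/4$ in the null case.

\paragraph{Step 3 (small deviations).}
Observe $n_0$ new participants for $2m$ periods each. Let $W$ be the product of $\bar D_1-\tilde\delta$ and $\bar D_2-\tilde\delta$ after each is clipped to $[-2h,2h]$. Condition first on $(X,U)$.

If $|\xi|\le h$, the unclipped product has mean $\xi^2$ and second moment at most $(\xi^2+1/m)^2$. By \eqref{eq:azuma}, clipping occurs with probability at most $4(2n_0)^{-32}$. So $|\E W-\xi^2|\le C\sigma^2$ by the Cauchy--Schwarz inequality. If $|\xi|>h$, then $W\ge h^2/4$ with probability at least $63/64$, and always $|W|\le4h^2$. So $\E W\ge h^2/8$.

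Now average over $(X,U)$ and put $v=\E\min(\xi^2,h^2)$. Since $h^2/n_0\le C\sigma^2$, the group mean $\bar W$ satisfies
\[
\E\bar W\ge v/8-C\sigma^2,\qquad\operatorname{Var}\bar W\le\frac{16h^2v+2m^{-2}}{n_0}\le C\sigma^2(v+\sigma^2).
\]
In the null case, $v$ and $\E\bar W$ are at most $C\sigma^2$. The first check passes if $\bar W\le C_4\sigma^2$. For large $C_4$, Chebyshev's inequality shows that it fails with probability at most $\alpha/4$ in the null case. It also shows that the check passes with probability greater than $\alpha$ only if $v\le C\sigma^2$.

\paragraph{Step 4 (rare large deviations).}
If $h>2$, then $\E|\xi|\le\sqrt v$ and no second check is needed. Otherwise let $h_\ell=2^\ell h$ for $\ell=0,\dots,J$, where $J$ is the largest index with $h_J\le2$. Put $\lambda_\ell=\min(\ell+1,J-\ell+1)^2$. For each $\ell$, observe
\[
n'_\ell=\lfloor c_2h_\ell\lambda_\ell/\epsilon\rfloor\ \text{ new participants for }\ m_\ell=\lceil m(\ell+1)4^{-\ell}\rceil\le m\ \text{ periods each}.
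\]
The second check passes if every participant in every group $\ell$ has mean contrast within $h_\ell/2$ of $\tilde\delta$.

From $h_\ell\le2^{1+\ell-J}$ we get $\sum_\ell n'_\ell\le Cc_2n$. From $h/\epsilon\le C_3n_0$ we get $n'_\ell\le c_2C_32^\ell(\ell+1)^2n_0$, and hence $\sum_\ell n'_\ell m_\ell\le Cc_2C_3B$. Choose $c_2\le1/C_3$ small enough that these groups use at most $n/2$ participants and $B/2$ periods. The groups in Steps 2 and 3 fit in the other half.

By \eqref{eq:azuma}, a participant's mean contrast differs from $\delta$ by more than $h_\ell/4$ with probability at most $2(2n_0)^{-C_3^2(\ell+1)/32}\le\frac12$. For large $C_3$, a union bound shows that the check fails with probability at most $\alpha/4$ in the null case.

A participant in group $\ell$ with $|\xi|>h_\ell$ fails the check with probability at least $\frac12$. If the check passes with probability greater than $\alpha$, then for every $\ell$,
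\[
\P(|\xi|>h_\ell)\le\frac C{n'_\ell+1}\le\frac{C\epsilon}{h_\ell\lambda_\ell}.
\]
Since $\sum_\ell1/\lambda_\ell\le\pi^2/3$, acceptance with probability greater than $\alpha$ implies
\[
\E|\xi|\le\sqrt v+\sum_{\ell=0}^J2h_\ell\,\P(|\xi|>h_\ell)\le C\epsilon .
\]
This is the test required in Step 2. \qed

\end{document}
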